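\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\env}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Distributional forms of Ross's second conjecture for the $M/M/1$ queue in a random environment and its heavy traffic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the speed of an environment affects the distribution of delay in an $M/M/1$ queue whose arrival and service rates it drives. The environment is any stationary process with finite mean rates. It need not be Markovian, and overload is allowed. The ordinary steady-state law need not be monotone in the speed, even in the increasing convex order. Monotonicity is restored by conditioning on the path of the environment and averaging quantiles instead of probabilities. For the queue, consider the work present just after an arrival. The arrival-weighted average of any of its distortion functionals with a nonnegative, nonincreasing, convex spectrum is nonincreasing in the speed. This covers the mean, which is the subject of Ross's second conjecture, and the expected maximum over any number of parallel queues. For the heavy-traffic approximation, a reflected Wiener process with modulated drift and variance, the same is true of every single quantile, averaged with the infinitesimal variance as weight. Both results hold path by path over any finite horizon for a system that starts empty. Over such a horizon the integrated Shannon entropy of the diffusion is monotone as well, if the ratio of drift to variance is bounded.
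\end{abstract}

\section{Introduction}\label{sec1}
The study of the $M/M/1$ queue with randomly switching rates goes back to Yechiali and Naor~\cite{YN}. For two Markovian environments, Di Crescenzo {\em et al.}~\cite{DGKN} wrote the steady-state law as a generalized mixture of geometric laws, and derived a heavy-traffic approximation in which both infinitesimal moments alternate. They also examined numerically how the means and the entropies respond to the switching rates.

The best known question on this dependence is due to Ross~\cite{Ross}. Let the arrival rate be $\lambda(ct)$, where $\lambda$ is a stationary process. Ross's second conjecture asserts that the mean delay decreases with the speed $c$. Rolski~\cite{R81,R86} proved the comparisons with the extreme cases $c=\infty$ and $c=0$. For two finite speeds, positive results were obtained by Chang {\em et al.}~\cite{CCP}, B\"auerle and Rolski~\cite{BR} and Miyoshi and Rolski~\cite{MR}. They concern Markov environments with a special or stochastically monotone structure (see the survey by Leskel\"a~\cite{Les}). Recently Shmalo~\cite{Shm} disproved the conjecture for general service times. For exponential service times and their mixtures he showed that the second-order light-traffic coefficient is monotone. When the service rate alternates too, the time-average queue length may increase with the speed (cf.\ Gupta {\em et al.}~\cite{GHSY}), so the way of averaging matters.

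\subsection{Motivations}
Service targets are usually stated through quantiles and tails, so one would like to order distributions and not only means. Without structural assumptions on the environment the obvious formulation is false. We show that even for sinusoidal arrivals the steady-state sojourn time need not be monotone in the increasing convex order.

The steady-state law is a mixture of the conditional laws given the path of the environment. A second way of combining these laws is to average their quantile functions. For a daily traffic pattern, for instance, one may average the time-dependent $95$th percentile over the day. The two procedures give the same mean. We prove that the second one is monotone in the speed, with no assumption on the dependence structure of the environment.
\begin{description}
\item{-} For the queue, monotonicity holds for every integral of the upper quantile function against a nonnegative, nonincreasing, convex weight. Time is weighted by the arrival rate (Theorem~\ref{th1}).
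\item{-} For the diffusion, it holds for each quantile separately. Time is weighted by the infinitesimal variance (Theorem~\ref{th2}).
\item{-} For the diffusion over a finite horizon, with a bounded ratio of drift to variance, it also holds for the Shannon entropy (Theorem~\ref{th3}).
\end{description}
For the queue itself we do not obtain the monotonicity of single quantiles.

\subsection{Plan of the paper}
Section~\ref{sec2} describes the queue, states the main result for it and gives the counterexample. The proof is in Section~\ref{sec3}. In the plane of the cumulative rates the tail of the work solves a telegraph equation. We introduce coordinates adapted to its level curves, in which the derivative with respect to the speed has an explicit upper bound in an integrated sense. Section~\ref{sec4} states the results for the diffusion, and Section~\ref{sec5} proves them.

\section{The queueing model}\label{sec2}
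A path $\env$ of the environment specifies two nonnegative, locally integrable functions $\lambda$ and $\mu$. At speed $c>0$ and real time $t$, customers arrive at Poisson rate $\lambda(ct)$ and the server works at speed $\mu(ct)$. Service requirements are independent and exponential with mean $1$.

We index the system by the clock of the environment. Thus $N_c(t)$, the number of customers at real time $t/c$, is a birth-death process with rates $\lambda(t)/c$ and $\mu(t)/c$. Let $W_c(t)$ be the sum of $N_c(t)+1$ independent unit exponentials. This is the work present just after an arrival. If $\mu$ is constant, $W_c(t)/\mu$ is the sojourn time of the arriving customer under first-come first-served.

For a random variable $W\ge0$ and $0<u<1$, let
$$q_u(W)=\inf\{y:\PP(W>y)\le u\}$$
be its upper quantile. Let $\mathcal K$ be the class of functions $K(u)=\int_0^uk(v)\,dv$ whose spectrum $k$ is integrable, nonnegative, nonincreasing and convex on $(0,1)$. The associated distortion functional (cf.\ Wang~\cite{Wang}) is
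$$\varrho_K(W)=\int_0^\infty K\bigl(\PP(W>y)\bigr)\,dy=\int_0^1k(u)\,q_u(W)\,du .$$
Comparison of all these functionals is an upper-tail version of third-degree inverse stochastic dominance (cf.\ Muliere and Scarsini~\cite{MS}). The class $\mathcal K$ contains:
\begin{description}
\item{\em (i)} $K(u)=u$, which gives the mean;
\item{\em (ii)} $K(u)=1-(1-u)^j$, which gives the expected maximum of $j$ independent copies;
\item{\em (iii)} $K(u)=u^\theta$ with $0<\theta<1$, the proportional hazards transforms;
\item{\em (iv)} $K(u)=u-u\log u$, which gives the mean plus the cumulative residual entropy of~\cite{Rao}.
\end{description}

\begin{theorem}\label{th1}
Let $\lambda,\mu\ge0$ be integrable on $[0,T]$, and let $N_c(0)=0$. For every $K\in\mathcal K$, the function
$$c\longmapsto\int_0^T\lambda(t)\,\varrho_K\bigl(W_c(t)\bigr)\,dt$$
is nonincreasing on $(0,\infty)$.
\end{theorem}

\subsection{Steady-state regime}
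Let $(\lambda(t),\mu(t))_{t\in\mathbb R}$ be a measurable stationary process. Following Loynes~\cite{Loy}, we define the steady-state variables $N_c$ and $W_c$ at time $0$ as the increasing limits obtained by starting empty at time $-t$, as $t\to\infty$. They may be infinite. We write $\varrho_K(W_c|\env)$ for the functional of the conditional law given the path of the environment.

\begin{corollary}\label{cor1}
If $\E\lambda(0)$ and $\E\mu(0)$ are finite, then for every $K\in\mathcal K$ the quantity
$\E[\lambda(0)\,\varrho_K(W_c|\env)]\in[0,\infty]$ is nonincreasing in $c$.
\end{corollary}
\begin{proof}
By stationarity and monotone convergence, $\E[\lambda(t)\varrho_K(W_c(t)|\env)]$ increases to the stated quantity as $t\to\infty$. Take expectations in Theorem~\ref{th1}, divide by $T$ and let $T\to\infty$.
\end{proof}

If $N_c$ is a.s.\ finite, the balance of level crossings gives $\E[\lambda(0);N_c=n]=\E[\mu(0);N_c=n+1]$, whence $\E[\lambda(0)W_c]=\E[\mu(0)N_c]$. For constant $\mu$, case {\em (i)} is therefore Ross's second conjecture for exponential service. Case {\em (ii)} concerns $j$ queues that are independent given a common environment. It says that a test job, arriving like a typical customer and sending one task to each queue, is completed sooner on average when the environment is faster.

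\subsection{The unconditional distribution}
The conditioning in Corollary~\ref{cor1} is what makes an ordering of distributions possible. Take $\mu=1$ and $\lambda(t)=\epsilon[1+a\cos(t+\Theta)]$, with $\Theta$ uniform on $(0,2\pi)$. Let $S_c(y)=\epsilon^{-1}\E[\lambda(0);W_c>y]$ be the tail of the sojourn time of a typical customer. The following resonance is of the same kind as the one in~\cite{Shm}.

\begin{proposition}\label{pr1}
There exist $a\in(0,1)$, $\epsilon\in(0,1/2)$, $y>0$ and $c_1<c_2$ such that
$\int_y^\infty S_{c_1}<\int_y^\infty S_{c_2}$.
\end{proposition}
\begin{proof}
Let $\pi_n=\PP(N_c\ge n)$, so that $\pi_n\le(2\epsilon)^n$. Level crossing gives
$$\int_y^\infty S_c=\epsilon^{-1}e^{-y}\sum_{n\ge0}\frac{y^n}{n!}\sum_{m>n}\pi_m .$$
Put $\Lambda(t)=\int_0^t[1+a\cos(cz+\Theta)]\,dz$. The forward equations yield, by induction on $n$,
$$\lim_{\epsilon\to0}\epsilon^{-n}\pi_n=f_n:=\frac1{n!}\int_0^\infty e^{-t}\,\E[\Lambda(t)^n]\,dt .$$
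The variable $\Lambda(t)$ has mean $t$ and variance $a^2(1-\cos ct)/c^2$, and $|\Lambda(t)-t|\le at$. Hence, with $y=\xi/\epsilon$,
$$\lim_{\epsilon\to0}e^y\int_y^\infty S_c=\sum_{n\ge0}\frac{\xi^n}{n!}f_{n+1}
=e^\xi+\frac{a^2}{2c^2}\Bigl(e^\xi-{\rm Re}\,e^{\xi/(1+ic)}\Bigr)+O(a^3).$$
For $c=\theta/\xi$ and $\xi\to\infty$, the coefficient of $a^2$ is $\xi^2e^\xi(1-\cos\theta+o(1))/(2\theta^2)$. It is eventually larger at $\theta=3\pi$ than at $\theta=2\pi$. Choose $\xi$ large, then $a$ small, then $\epsilon$ small.
\end{proof}

\section{Analysis of the periodic case}\label{sec3}
We first assume that $\lambda$ and $\mu$ are smooth, positive and periodic, and that $\lambda$ has the smaller mean. The queue is taken in its periodic regime. We use $x=\int_0^t\lambda$ as time, and write $\gamma(x)=\int_0^t\mu$. The rates become $1/c$ and $\gamma'(x)/c$, and
$$\gamma(x+T_1)=\gamma(x)+T_2,\qquad T_2>T_1 .$$
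Let $\Gamma$ be the graph of $\gamma$. On the region $\Omega=\{y\ge\gamma(x)\}$ define
$$F^c(x,y)=\PP\bigl(\gamma(x)+cW_c(x)>y\bigr).$$
A function on $\Omega$ is called periodic if it is invariant under the shift by $(T_1,T_2)$. Integrals over $\Omega$ and along curves are taken over one period. We have
\begin{equation}\label{R}
R(c):=\iint_\Omega K(F^c)\,dx\,dy=c\int_0^{T_1}\varrho_K\bigl(W_c(x)\bigr)\,dx ,
\end{equation}
and our aim is to show that $R(c)/c$ is nonincreasing. A dilation of the plane reduces any speed to $c=1$, so we work near $c=1$ and write $F=F^1$. Until Section~\ref{sec35} the spectrum $k$ is smooth on $[0,1]$. Subscripts $x,y,s,\tau,t$ denote partial derivatives.

\subsection{A telegraph equation}
Let $L=\partial_x\partial_y+\partial_x+\partial_y$. For a function $f$ put $f^+=f+f_y$, so that
\begin{equation}\label{sys}
f_y=f^+-f,\qquad \partial_xf^+=f-f^++Lf .
\end{equation}
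With $z=y-\gamma(x)$ and $\pi_n(x)=\PP(N_1(x)\ge n)$, we have
\begin{equation}\label{series}
F=\sum_{n\ge0}e^{-z}\frac{z^n}{n!}\,\pi_n(x),\qquad F^+=\sum_{n\ge0}e^{-z}\frac{z^n}{n!}\,\pi_{n+1}(x).
\end{equation}
The forward equations $\pi_n'=\pi_{n-1}-\pi_n-\gamma'(\pi_n-\pi_{n+1})$, $n\ge1$, give $\partial_xF^+=F-F^+$. Thus $LF=0$ and, by scaling,
\begin{equation}\label{tel}
LF^c=(1-c)F^c_{xy}\quad\hbox{in }\Omega,\qquad F^c=1\quad\hbox{on }\Gamma .
\end{equation}

As in Kac~\cite{Kac}, the system (\ref{sys}) is solved by a random motion with two velocities. From a point of $\Omega$, move alternately down and to the left, with independent unit exponential lengths, and stop at the point $\Xi$ where $\Gamma$ is met. Since $T_2>T_1$, an unstopped path drifts away from $\Gamma$ linearly. Let $f$ be smooth and periodic, with $f,f^+\to0$ and $Lf$ exponentially small as $z\to\infty$. Apply Dynkin's formula to $f$ on the vertical pieces and to $f^+$ on the horizontal ones. This gives
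\begin{equation}\label{dyn}
f=\E\bigl[f(\Xi);\ \Gamma\hbox{ is met}\bigr]+\E\int_{\rm horizontal}Lf .
\end{equation}

We call $f$ a {\em solution} if moreover $Lf=0$. By (\ref{dyn}), a solution satisfies
$$F\min_\Gamma f\le f\le F\max_\Gamma f .$$
This applies to $\exp\{(T_2/T_1-1)x-(1-T_1/T_2)y\}$, so $F$ decays exponentially in $z$. By (\ref{series}) it also applies to all derivatives of $F$, which are therefore $O(F)$. The solutions $F_x$, $-F_y$, $F^+$ and $-F_y^+$ are positive on $\Gamma$, hence bounded below by positive multiples of $F$.

Now consider the reversed motion, which goes alternately to the right and up, and is killed on $\Gamma$. Let $G(x,y)$ be the expected integral of $k(F)$ over its vertical pieces, starting from $(x,y)$. Wald's identity gives $G=O(1+z)$. Reversing the paths in (\ref{dyn}), we obtain
\begin{equation}\label{dual}
\iint_\Omega k(F)\,f\,dx\,dy=\iint_\Omega G\,Lf\,dx\,dy\qquad\hbox{if $f=0$ on $\Gamma$}.
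\end{equation}
Translating a path upwards or to the left prolongs its life and does not decrease $k(F)$ along it. Therefore
\begin{equation}\label{mono}
G\ge0\ \hbox{ is nonincreasing in $x$ and nondecreasing in $y$.}
\end{equation}

\subsection{Level curves}
Put $s=-\log F$. The level curves $\Gamma_s$ are increasing periodic graphs, which we orient by increasing $x$. Let
$$\alpha(s)=\int_{\Gamma_s}\frac{dx}{s_y},\qquad \beta(s)=\int_0^\infty e^{-v}\alpha(s+v)\,dv .$$
Then $\alpha(s)\,ds$ is the area between $\Gamma_s$ and $\Gamma_{s+ds}$, and $\beta'=\beta-\alpha$.

\begin{proposition}\label{pr2}
The function $\beta$ is nonincreasing.
\end{proposition}
\begin{proof}
Let $r=F^+/F\in(0,1)$, so that $s_y=1-r$. For a solution $f$ and a smooth convex $\psi$, put $\xi=f/F$ and
$$V=F\psi(\xi),\qquad V_1=F^+\psi(f^+/F^+).$$
The map $(F,f)\mapsto F\psi(f/F)$ is convex. Hence (\ref{sys}) gives $V_y\le V_1-V$ and $\partial_xV_1\le V-V_1$. Integrating $\partial_xV_1+V_y\le0$ over the region above $\Gamma_s$, we get $\int_{\Gamma_s}(V\,dx-V_1\,dy)\ge0$. Since $V_1\ge V+V_y$ and $F$ is constant on $\Gamma_s$, it follows that
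\begin{equation}\label{flux}
\int_{\Gamma_s}\bigl[\psi(\xi)\,(dx-r\,dy)-\psi'(\xi)\,\xi_y\,dy\bigr]\ge0 .
\end{equation}

First take $f=F^+$, so that $\xi=r$, and $\psi(r)=1/(1-r)$. We have $r_x=1-r+rs_x$, and $s_x\,dx=-(1-r)\,dy$ along $\Gamma_s$. So $r_y\,dy=dr-(1-r)(dx-r\,dy)$ there, and (\ref{flux}) yields
\begin{equation}\label{f1}
\alpha(s)=\int_{\Gamma_s}\frac{dx}{1-r}\ge\int_{\Gamma_s}\frac{r\,dy}{1-r}.
\end{equation}

Next take $f=\int_{-\infty}^xF\,dx'$, for which $f_x=F$ and $f_y=-F^+$. Then $\beta(s)=\int_{\Gamma_s}\xi\,dy$. Along $\Gamma_s$ we have $d\xi=dx-r\,dy$, so the first term of (\ref{flux}) integrates to zero. Put $D=-\xi_y=r-(1-r)\xi$. With $\psi'(\xi)=1+\xi$, (\ref{flux}) becomes $\int_{\Gamma_s}(1+\xi)D\,dy\ge0$. Since
$$\frac r{1-r}-\xi=(1+\xi)D+\frac{D^2}{1-r},$$
(\ref{f1}) gives $\alpha\ge\beta$.
\end{proof}

\subsection{Conjugate coordinates}
Define the positive solution
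$$P(x,y)=\int_0^\infty e^{-2v}F_x(x-v,y)\,dv .$$
An integration by parts gives $P_x=F_x-2P$. Put $X=\int_0^\infty e^{-2v}F_y(x-v,y)\,dv$. Then $P_y=-P-X$ because $LF=0$, and $P_y=F_y-2X$ by parts. Eliminating $X$, we have
\begin{equation}\label{P}
P_x=F_x-2P,\qquad P_y=-F_y-2P .
\end{equation}
We set
$$h=\frac PF,\qquad \nu=\frac1h,\qquad \eta=\log\nu,\qquad \tau=\log P+2(x+y).$$
By (\ref{P}), $\tau_x=-\nu s_x>0$ and $\tau_y=\nu s_y>0$. Thus $\tau$ increases along each $\Gamma_s$, by $2(T_1+T_2)$ over a period, and $(s,\tau)\in[0,\infty)\times\mathbb R$ are global coordinates on $\Omega$. The bounds on solutions show that $h$, $\nu$ and all their derivatives are bounded in both systems of coordinates. The inverse map satisfies
\begin{equation}\label{inv}
x_s=\frac1{2s_x}<0,\qquad y_s=\frac1{2s_y}>0,\qquad x_\tau=-hx_s,\qquad y_\tau=hy_s .
\end{equation}
From $2(x+y)=\tau+s+\eta$ and (\ref{inv}) we find
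$$2(y+x)_\tau=1+\eta_\tau,\qquad 2(y-x)_\tau=h-h_s,\qquad 2(y-x)_s=\nu+\nu_\tau .$$
The compatibility of the last two relations reads
\begin{equation}\label{pde}
\mathcal T\nu=h_s-h_{ss},\qquad\hbox{where }\ \mathcal T=\partial_\tau+\partial_\tau^2 .
\end{equation}
The area element is
\begin{equation}\label{area}
dx\,dy=2\nu\,x_\tau y_\tau\,ds\,d\tau=\tfrac18\,\nu Q\,ds\,d\tau,\qquad Q=(1+\eta_\tau)^2-(h-h_s)^2 .
\end{equation}

We next express $L$ in the new coordinates. For a smooth $\zeta$, (\ref{P}) and $LP=0$ give
$$2L(P\zeta)\,dx\wedge dy=d\bigl[P(\zeta_y\,dy-\zeta_x\,dx)\bigr]+dF\wedge d\zeta .$$
The substitution $dx\mapsto-dx$ sends $ds$ to $h\,d\tau$ and $d\tau$ to $\nu\,ds$. So the form in brackets equals $e^{-s}(h^2\zeta_s\,d\tau+\zeta_\tau\,ds)$. Since $dx\wedge dy$ is a positive multiple of $d\tau\wedge ds$, we obtain
\begin{equation}\label{Lz}
L(P\zeta)\,dx\,dy=\tfrac12e^{-s}\bigl[\mathcal T\zeta+(1-\partial_s)(h^2\zeta_s)\bigr]\,ds\,d\tau .
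\end{equation}
Likewise $-F_{xy}=-F(s_x+s_y)$ and (\ref{inv}) give
\begin{equation}\label{src}
-F_{xy}\,dx\,dy=Fh\,(x+y)_s\,ds\,d\tau=\tfrac12e^{-s}(1-\partial_s)h\,ds\,d\tau .
\end{equation}

We write $\av f(s)$ for the integral of $f(s,\cdot)$ over a period of $\tau$, and
\begin{equation}\label{hat}
\hat f(s,\tau)=\tfrac12\int_0^\infty e^{-v/2}f(s+v,\tau)\,dv,\qquad\hbox{so that }\ 2\hat f_s=\hat f-f .
\end{equation}
The same notation is used for functions of $s$ alone. Since $h'+h^2/h'\ge2h$ for all $h'>0$,
$$\Delta:=\hat h-2h+h^2\hat\nu\ge0 .$$

\begin{proposition}\label{pr3}
With $C=\av\Delta\ge0$, one has
$$\av{\nu Q}=8\alpha,\qquad \av{\hat\nu Q}\le8\hat\alpha-\tfrac12\bigl(\tfrac32-\partial_s\bigr)\bigl(\tfrac52-\partial_s\bigr)C .$$
\end{proposition}
\begin{proof}
The first identity follows from (\ref{area}). Since $\av{h-h_s}=2(T_2-T_1)$ and $\av h$ is bounded, $\av h$ is a constant $\bar h$. Hence $C=\av{h^2\hat\nu}-\bar h$.

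Equation (\ref{pde}) can be written as $\eta_\tau^2=h(h_s-h_{ss})-\eta_\tau-\eta_{\tau\tau}$. Therefore
$$Q=1+\eta_\tau-\eta_{\tau\tau}-\tfrac12(1-\partial_s)(2-\partial_s)h^2 .$$
For a periodic $f$, integration by parts in $\tau$ now gives
\begin{equation}\label{fQ}
\av{fQ}=\av f+\av{\log h\;\mathcal Tf}-\tfrac12\bigl\langle f\,(1-\partial_s)(2-\partial_s)h^2\bigr\rangle .
\end{equation}
Let $g=\av{h\log h}$. For $f=\nu$, (\ref{fQ}) and (\ref{pde}) yield
\begin{equation}\label{al}
8\alpha=\av\nu+\av{(h_s-h_{ss})\log h}-\bar h-\av{h_s^2/h}=\av\nu-\bar h+g'-g'' .
\end{equation}

Now take $f=\hat\nu$. By (\ref{pde}) and (\ref{hat}),
\begin{equation}\label{Tnu}
\mathcal T\hat\nu=\hat h_s-\hat h_{ss}=\tfrac12h_s+\tfrac14(\hat h-h).
\end{equation}
Gibbs' inequality gives $\av{h(s+v,\cdot)\log h(s,\cdot)}\le g(s+v)$, because both functions have integral $\bar h$. Thus
\begin{equation}\label{gib}
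\av{\log h\;\mathcal T\hat\nu}\le\tfrac12g'+\tfrac14(\hat g-g)=\hat g'-\hat g'' .
\end{equation}
For any $\phi$ we have $\av{\hat\nu\phi_s}=(\partial_s-\frac12)\av{\hat\nu\phi}+\frac12\av{\nu\phi}$. We use this for $\phi=h^2$, where $\av{\nu\phi}=\bar h$, and for $\phi=(h^2)_s$, where $\av{\nu\phi}=0$. The result is
$$\av{\hat\nu\,(h^2)_s}=(\partial_s-\tfrac12)C,\qquad \av{\hat\nu\,(h^2)_{ss}}=(\partial_s-\tfrac12)^2C .$$
So the last term of (\ref{fQ}) equals $-\bar h-\frac12(\frac32-\partial_s)(\frac52-\partial_s)C$. Together with (\ref{al}) and (\ref{gib}), this proves the claim.
\end{proof}

\subsection{Dependence on the speed}
Let $D^+R(1)$ denote the upper right derivative of (\ref{R}) at $c=1$.

\begin{proposition}\label{pr4}
With $\zeta=\frac s2(\nu+\hat\nu)$, one has
$D^+R(1)\le\iint_\Omega k(F)\,P\zeta\,dx\,dy$.
\end{proposition}
\begin{proof}
The law of $N_c(x)$ is continuous in $c$, since by the negative drift the remote past contributes uniformly little. By (\ref{series}), $F^c$ and $F^c_{xy}$ are then pointwise continuous in $c$. They decay exponentially in $z$, locally uniformly in $c$. In particular $R$ is continuous. The concavity of $K$, (\ref{tel}) and (\ref{dual}) give
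$$R(c)-R(1)\le\iint_\Omega k(F)(F^c-F)=-(c-1)\iint_\Omega GF^c_{xy},$$
so $D^+R(1)\le-\iint GF_{xy}$. As $P\zeta$ vanishes on $\Gamma$, by (\ref{dual}) it remains to show that
\begin{equation}\label{pos}
\iint_\Omega G\,\bigl[L(P\zeta)+F_{xy}\bigr]\,dx\,dy\ge0 .
\end{equation}

We have $\zeta=s(1-\partial_s)\hat\nu$. By (\ref{Tnu}),
$$\mathcal T\zeta=s(1-\partial_s)^2\hat h_s=(1-\partial_s)\bigl[s(1-\partial_s)\hat h_s+\hat h_s\bigr]
=(1-\partial_s)\Bigl[\frac s2h_s+\frac{2+s}4(\hat h-h)\Bigr].$$
Moreover,
$$h^2\zeta_s-h=-\frac s2h_s+\frac{2+s}4\,(h^2\hat\nu-h).$$
Hence (\ref{Lz}) and (\ref{src}) give
$$\bigl[L(P\zeta)+F_{xy}\bigr]\,dx\,dy=-\tfrac18\,\partial_s\bigl[(2+s)e^{-s}\Delta\bigr]\,ds\,d\tau .$$
By (\ref{mono}) and (\ref{inv}), $G$ is nonnegative and nondecreasing in $s$ for fixed $\tau$. Since $\Delta\ge0$, an integration by parts in $s$ proves (\ref{pos}).
\end{proof}

\begin{proposition}\label{pr5}
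The function $R(c)/c$ is nonincreasing.
\end{proposition}
\begin{proof}
Since $R$ is continuous and any speed can be scaled to $1$, it suffices to prove $D^+R(1)\le R(1)$. Put $w(s)=k(e^{-s})$ and $\phi(s)=s\,w(s)$. The assumptions on $k$ mean that
$$w\ge0,\qquad w'\ge0,\qquad w''+w'\ge0 .$$
They imply $\phi''+2\phi'\ge0$. Propositions~\ref{pr3} and~\ref{pr4} and Eq.~(\ref{area}) give
$$D^+R(1)\le\int_0^\infty\phi\,e^{-s}\,\frac{\alpha+\hat\alpha}2\,ds
-\frac1{32}\int_0^\infty\phi\,e^{-s}\bigl(\tfrac32-\partial_s\bigr)\bigl(\tfrac52-\partial_s\bigr)C\,ds .$$
After two integrations by parts, the last integral becomes
$$\phi'(0)\,C(0)+\int_0^\infty\bigl(\phi''+2\phi'+\tfrac34\phi\bigr)e^{-s}C\,ds\ \ge0 .$$
On the other hand,
$$R(1)=\int_0^\infty K(e^{-s})\,\alpha(s)\,ds=\int_0^\infty w\,e^{-s}\Bigl(\int_0^s\alpha\Bigr)ds .$$
Define
$$B(s)=\beta(0)-\hat\beta(s)+\int_0^s\beta-\frac s2\bigl(\beta(s)+\hat\beta(s)\bigr).$$
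Proposition~\ref{pr2} gives $B\ge0$. From $\alpha=\beta-\beta'$ and (\ref{hat}) we get
$B-B'=\int_0^s\alpha-\frac s2(\alpha+\hat\alpha)$. Therefore
$$R(1)-D^+R(1)\ge\int_0^\infty w\,e^{-s}(B-B')\,ds=w(0)B(0)+\int_0^\infty w'e^{-s}B\,ds\ge0 .\qedhere$$
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}\label{sec35}
First let $k$ be smooth on $[0,1]$, and fix two speeds. We append to $[0,T]$ an interval that empties the queue. Choose smooth positive functions $\lambda_j,\mu_j$ of period $T+1$ such that $\lambda_j\to\lambda$ and $\mu_j\to\mu$ in $L^1[0,T]$, while
$$\int_T^{T+1}\lambda_j\to0,\qquad m_j:=\int_T^{T+1}\mu_j\to\infty .$$
For large $j$, Proposition~\ref{pr5} applies to the corresponding periodic queue $N^j_c$.

Let $A_0$ be the number of arrivals in $[-1,0]$. For $i\ge1$, let $A_i$ count the arrivals in the last $i+1$ periods before time $0$, and let $D_i$ count the potential services in the last $i$ appended intervals. The reflection formula gives
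$$N_c^j(0)\le A_0+\sum_{i\ge1}(A_i-D_i)_+ .$$
We have $\E(A_i-D_i)_+\le\E e^{A_i-D_i}\le\exp\{i(\kappa-m_j/2)/c\}$, with $\kappa$ independent of $i$ and $j$. So $\E N_c^j(0)\to0$.

Coupling the Poisson inputs by thinning, we obtain $\sup_{t\le T}\E|N_c^j(t)-N_c(t)|\to0$. Also $\E N^j_c(t)$ remains bounded on $[T,T+1]$. Since $|\varrho_K(W)-\varrho_K(W')|\le k(0)\,\E|W-W'|$, it follows that
$$\int_0^{T+1}\lambda_j\,\varrho_K(W^j_c)\,dt\ \longrightarrow\ \int_0^T\lambda\,\varrho_K(W_c)\,dt .$$
This proves the theorem for smooth $k$.

A spectrum that is continuous on $[0,1]$ is the uniform limit of its Bernstein polynomials, which remain nonnegative, nonincreasing and convex. A general spectrum is an increasing limit of continuous ones, obtained by replacing it near $0$ by a tangent line. The general case follows. \qed

\section{Diffusion approximation}\label{sec4}
The heavy-traffic scaling of~\cite{DGKN} sets
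$$\lambda=\frac{\lambda^*}\epsilon+\frac{\omega^2}{2\epsilon^2},\qquad \mu=\frac{\mu^*}\epsilon+\frac{\omega^2}{2\epsilon^2}.$$
It leads to a Wiener process reflected at $0$, with drift $\lambda^*-\mu^*$ and infinitesimal variance $\omega^2$. We let both coefficients depend on the environment, and we put $a=\mu^*-\lambda^*$. At speed $c$, and in the clock of the environment, the process started from $0$ is
\begin{equation}\label{X}
X_c(t)=\sup_{0\le t'\le t}\Bigl\{-\frac1c\int_{t'}^ta(v)\,dv+\frac1{\sqrt c}\int_{t'}^t\omega(v)\,d\mathsf B(v)\Bigr\},
\end{equation}
where $\mathsf B$ is a standard Brownian motion independent of the environment.

\begin{theorem}\label{th2}
Let $a$ and $\omega^2>0$ be integrable on $[0,T]$. For every $u\in(0,1)$, the function
$$c\longmapsto\int_0^T\omega^2(t)\,q_u\bigl(X_c(t)\bigr)\,dt$$
is nonincreasing on $(0,\infty)$.
\end{theorem}

In a stationary environment, let $X_c$ be the steady-state variable at time $0$, defined by Loynes' scheme.

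\begin{corollary}\label{cor2}
Let $(a(t),\omega^2(t))$ be measurable and stationary, with $\omega^2>0$ and $\E[|a(0)|+\omega^2(0)]<\infty$. For every $u\in(0,1)$, the quantity $\E[\omega^2(0)\,q_u(X_c|\env)]\in[0,\infty]$ is nonincreasing in $c$.
\end{corollary}
\begin{proof}
The functional $q_u$ is continuous along increasing sequences of random variables. Hence the proof of Corollary~\ref{cor1} applies.
\end{proof}

Thus the law whose quantile function is the weighted average of the conditional quantile functions decreases in the usual stochastic order. Integrating against beta densities gives a further consequence when the variance is constant. Among any number of such diffusions that are independent given a common environment, every order statistic has a mean that is nonincreasing in $c$.

Finally, let $H(X)=-\int f\log f$ be the entropy of a random variable with density $f$.

\begin{theorem}\label{th3}
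Let $\omega^2>0$ be integrable and $a/\omega^2$ be bounded on $[0,T]$. Then
$$c\longmapsto\int_0^T\omega^2(t)\,H\bigl(X_c(t)\bigr)\,dt$$
is finite and nonincreasing on $(0,\infty)$.
\end{theorem}

The assumptions of Theorems~\ref{th2} and~\ref{th3} hold for every path of the alternating environment of~\cite{DGKN}.

\section{Analysis of the diffusion process}\label{sec5}
Taking $\frac12\int_0^t\omega^2$ as time, we may assume $\omega^2\equiv2$. Let $b(t)=\int_0^ta$, and for $y\ge b(t)$ put
$$F^c(t,y)=\PP\bigl(b(t)+cX_c(t)>y\bigr).$$
By (\ref{X}), this is the probability that a Brownian motion of variance $2c$, run backwards in time from $(t,y)$, falls below the graph of $b$. Hence $F^c_t=cF^c_{yy}$. For Lipschitz $b$ and $t>0$, $F^c$ tends to $1$ at the boundary. The function $-F^c_y$ is positive in the interior, by the strong maximum principle.

Define the level curves $y=Y(s,t)$ by $F^c=e^{-s}$, so that $Y=b+c\,q_{e^{-s}}(X_c)$. Put $\nu=Y_s/c$ and $h=1/\nu$. Implicit differentiation gives
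\begin{equation}\label{Y}
Y_t=h-h_s .
\end{equation}

\subsection{Quantiles}
We again start with the periodic regime. Let $a$ be smooth and periodic, with mean $\bar a>0$. Take $c=1$, and write $F=F^1$, $p=-F_y$ and $L_0=\partial_t-\partial_y^2$.

A smooth periodic function $f$ that decays exponentially in $y-b(t)$, together with its derivatives, has the representation (\ref{dyn}) with the backward Brownian motion and $L_0$. In particular, $f\ge0$ if $L_0f\ge0$ and $f\ge0$ on the boundary. Comparison with $e^{-\bar a(y-\bar at)}$ shows that $F$ decays exponentially. By parabolic regularity its derivatives decay as well, and by comparison they are $O(F)$. Hopf's lemma gives $p>0$ on the boundary, so $h=p/F$ is bounded above and below.

The difference quotient $(F^c-F)/(c-1)$ vanishes on the boundary and is mapped by $L_0$ to $F^c_{yy}$. By the representation it converges to a function $\dot F$ with
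$$L_0\dot F=F_{yy},\qquad \dot F=0\ \hbox{ on the boundary}.$$
The next bound has the factor $F\log(1/F)$ that is familiar from Hamilton's estimates for the heat equation~\cite{Ham}.

\begin{proposition}\label{pr6}
Let $I=\bigl(\frac12\int_y^\infty\sqrt p\,\bigr)^2$ and $Z=\sqrt{pI}/F$. Then
$$\dot F\le F\log(1/F)\,(1+\log Z).$$
\end{proposition}
\begin{proof}
Since $L_0p=0$, we have $L_0\sqrt p=\frac14p_y^2\,p^{-3/2}$. The Cauchy--Schwarz inequality then gives
$$L_0I=\frac18\int_y^\infty\!\sqrt p\ \int_y^\infty\frac{p_y^2}{p^{3/2}}-\frac p2
\ \ge\ \frac18\Bigl(\int_y^\infty\frac{p_y}{\sqrt p}\Bigr)^2-\frac p2=0 .$$
The function
$$V=F(1+\log Z)=F+\tfrac12F\log(p/F)+\tfrac12F\log(I/F)$$
is concave in $(F,p,I)$ and increasing in $I$. Hence $L_0V\ge0$. For $s=-\log F$ we have
$$s_y=h,\qquad L_0s=-h^2,\qquad 2(\log Z)_y=\frac{p_y}p-\frac hZ+2h .$$
Therefore
\begin{align*}
L_0(sV)&=s\,L_0V+Fh^2(1+\log Z)-2p\,(\log Z)_y\\
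&\ge F_{yy}+Fh^2\Bigl(\log Z+\frac1Z-1\Bigr)\ \ge\ F_{yy}.
\end{align*}
Both $sV$ and $\dot F$ vanish on the boundary, so $sV\ge\dot F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
In the periodic regime, let $\av\cdot$ denote the integral over a period of $t$ at fixed $s$. Put $\alpha=\av\nu$, and use the notation (\ref{hat}) with $t$ in place of $\tau$. By (\ref{Y}), $\nu_t=h_s-h_{ss}$, whence
$$\nu_{ss}-\nu_s=\nu^2\nu_t+2\nu^3h_s^2 .$$
So $\alpha''\ge\alpha'$. Thus $e^{-s}\alpha'$ is nondecreasing and tends to $0$, which shows that $\alpha$ is nonincreasing.

The derivative of $Y$ with respect to $c$ at $c=1$ is $\dot Y=\dot F/p$. Changing variables in $I$ and using Jensen's inequality, we get
$$\nu Z^2=\frac IF=\Bigl(\tfrac12\int_0^\infty e^{-v/2}\sqrt{\nu(s+v,t)}\,dv\Bigr)^2\le\hat\nu .$$
Proposition~\ref{pr6} and $\log Z\le(Z^2-1)/2$ now give $\dot Y\le\frac s2(\nu+\hat\nu)$. Therefore
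$$\av{\dot Y}\le\frac s2(\alpha+\hat\alpha)\le\int_0^s\alpha=\av{Y-b}.$$
This says that $\av{Y-b}/c=\av{q_{e^{-s}}(X_c)}$ has a nonpositive derivative at $c=1$. By scaling, the same holds at every $c$.

For general $b$, choose smooth $b_j$ with $b_j\to b$ uniformly on $[0,T]$. We require $b_j'$ to have period $T+1/j$, and $b_j$ to be nondecreasing on $[T,T+1/j]$, with increment $j$. Let $X_c^j$ be the periodic process, given by (\ref{X}) with $t'$ ranging over $(-\infty,t]$.

Consider the supremum that defines $cX^j_c(0)$. The times $t'\ge-1/j$ contribute at most a Brownian oscillation over a length $1/j$. The times separated from $0$ by exactly $i\ge1$ complete appended intervals contribute at most $(O_i+\kappa i-ij)_+$. Here $O_i$ is a Brownian oscillation over $i+1$ periods, and $\kappa$ does not depend on $i$ or $j$. Gaussian tail bounds give $\E X^j_c(0)\to0$.

It follows that $\sup_{t\le T}\E|X_c^j(t)-X_c(t)|\to0$, and that $\E X_c^j(t)$ is bounded over the whole period. The law of $X_c(t)$ has connected support, being a continuous image of Wiener measure. Hence $q_u(X^j_c(t))\to q_u(X_c(t))$. Since $q_u(X)\le\E X/u$, dominated convergence completes the proof.
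\end{proof}

\subsection{Entropy}
The following argument differentiates a Wasserstein distance in quantile coordinates, a standard device for one-dimensional diffusion equations (see, for instance, Carrillo and Toscani~\cite{CT}).

\begin{proof}[Proof of Theorem~\ref{th3}]
Here $b$ is Lipschitz and $X_c(0)=0$. The function $Y$ is continuous on $[0,\infty)\times[0,T]$, with $Y(0,t)=b(t)$ and $Y(s,0)=0$. It is smooth for $s,t>0$, and Gaussian tail bounds give $Y=O(1+s)$.

By (\ref{Y}), $\partial_t(e^{-s}Y)=-\partial_s(e^{-s}h)$. Moreover $e^{-s}h=-cF^c_y$ tends to $0$ as $s\to\infty$, locally uniformly in $t>0$. Integrating, we obtain
\begin{equation}\label{hb}
\int_0^Th(s,t)\,dt=\int_0^\infty e^{-v}\,Y(s+v,T)\,dv=O(1+s).
\end{equation}
Thus both $\nu$ and $1/\nu$ are integrable with respect to $e^{-s}ds\,dt$, and so is $\log\nu$. The density of $X_c(t)$ at its quantile of level $e^{-s}$ is $e^{-s}h$. Therefore
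$$H(X_c(t))=1+\int_0^\infty e^{-s}\log\nu\,ds ,$$
which is integrable in $t$.

Take $c_1<c_2$, and index the corresponding functions by $1$ and $2$. Put $D=Y_2-Y_1$ and $\xi=\nu_2/\nu_1$. Then
\begin{align*}
\tfrac12\partial_t(e^{-s}D^2)+\partial_s\bigl[e^{-s}D\,(h_2-h_1)\bigr]
&=e^{-s}(c_2\nu_2-c_1\nu_1)(h_2-h_1)\\
&=e^{-s}\bigl[c_2(1-\xi)+c_1(1-1/\xi)\bigr]\\
&\le-(c_2-c_1)\,e^{-s}\log\xi .
\end{align*}
Integrate over $\delta<s<1/\delta$ and $0<t<T$, and let $\delta\to0$. The boundary terms in $s$ vanish by (\ref{hb}), because $D=O(1+s)$ and $D\to0$ uniformly as $s\to0$. We conclude that
$$(c_2-c_1)\int_0^T\bigl[H(X_{c_1}(t))-H(X_{c_2}(t))\bigr]dt\ \ge\ \frac12\int_0^\infty e^{-s}D(s,T)^2\,ds\ \ge0 .\qedhere$$
\end{proof}

\section*{Concluding remarks}
For exponential service, faster switching reduces congestion in a distributional sense, whatever the dependence structure of the environment. The object that is ordered is the weighted average of the conditional quantile functions. The mixture of the conditional laws need not be ordered.

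For the diffusion the ordering holds quantile by quantile. For the queue we proved it for the class $\mathcal K$. The convexity of the spectrum is used only to control the term involving $C$ in Proposition~\ref{pr3}, which has no counterpart for the diffusion. We do not know whether single quantiles, or single tail means, are monotone for the queue. Nor does the method cover mixtures of exponential service times, for which the light-traffic criterion of~\cite{Shm} is satisfied.

\end{document}
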